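\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Realizability of Query-decision Regression without Uniform Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Realizability without Uniform Approximation}
\institute{}
\maketitle

\begin{abstract}
How many random graphs are needed before some weighted sum of their objectives leads to near-optimal decisions for an unknown stochastic graph? The main theorem of Tong, Zhao, and Samizadeh on query-decision regression gives a bound. Its proof first shows that the weighted sum is close to the true objective at every query and every decision. We show that this step can be skipped. Comparing a poor decision directly with an optimal one proves the theorem in one chain of three inequalities, with no auxiliary lemma and no quoted concentration bound. The same chain removes the number of queries from the bound. We also make the hidden constant explicit, and show that it must depend on the range of the costs.
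\end{abstract}

\section{Introduction}
When the cost of a decision is an expectation that cannot be evaluated, a common remedy is to optimize over finitely many sampled scenarios \cite{kleywegt,charikar}. If the scenarios come from a substitute distribution, they must also be reweighted. One then asks how many scenarios are needed for good weights to exist.

\textbf{Realizability in Query-decision Regression.} Tong, Zhao, and Samizadeh \cite{tzs} study this question for query-decision regression with task shifts (QRTS), in which solutions to one graph problem are used to learn to solve another. Their scores are weighted sums of objectives on $K$ random graphs, a design that goes back to \cite{rahimi,usco,inverse}. Their Theorem 1 says that such scores can approximate the true objective as $K\to\infty$. Their main result, Theorem 2, bounds the dimension $K$ at which some score yields near-optimal decisions. Its proof applies two Chernoff tail bounds to each score, deduces a uniform approximation lemma, and transfers that lemma from scores to decisions. However, an inference algorithm errs only if a poor decision scores almost as well as an optimal one. Can this event be bounded without approximating either score?

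\textbf{Contribution.} We show that it can, and with less work than is needed to prove one of the two tail bounds. This gives a short, self-contained proof of the main theorem of \cite{tzs} (Theorem \ref{thm:main}). A few more lines remove the dependence on the number of queries (Theorem \ref{thm:free}), which uniform approximation cannot do. As a warm-up, linear algebra gives their Theorem 1 with zero error (Theorem \ref{thm:span}). The tools are classical. Comparing each bad solution with an optimal one appears in Kleywegt, Shapiro, and Homem-de-Mello \cite{kleywegt}, who treat additive errors by large deviations. Exponential moments and their convexity bound come from Chernoff and Hoeffding \cite{chernoff,hoeffding}, and we use the base $1+\epsilon$ as in Young \cite{young}. What we add is a scaling of the two competing scores under which the required ratio comes out at once. Appendix \ref{app:proofs} contains the complete proofs.

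\section{Preliminaries}
Let $\cG$ be a countable family of weighted graphs, with a true distribution $P$ and a sampling distribution $Q$. These are $\cD_{\cG}$ and $\cD_{\cG}^{em}$ in \cite{tzs}. As the importance sampling there requires, $Q(g)>0$ whenever $P(g)>0$. The theorems concern only the target task, so we omit its subscript.

\begin{definition}[\textbf{Target Task}]
Let $\cX$ and $\cY$ be finite sets of queries and decisions. Each query $x$ has a nonempty feasible set $\cY_x\subseteq\cY$, and a \emph{pair} $(x,y)$ always has $y\in\cY_x$. A pair has a cost $f(x,y,g)\in[0,\infty)$ in each graph $g$, and an expected cost
\[
F(x,y)\coloneqq\E_{g\sim P}[f(x,y,g)]\in(0,\infty).
\]
For each $x$, we fix a minimizer $y_x$ of $F(x,\cdot)$.
\end{definition}

\begin{definition}[\textbf{Scores and Inference}]
Let $g_1,\dots,g_K$ be iid from $Q$. The hypothesis space $H_K$ consists of the scores $h(x,y)=\sum_{i=1}^K w_if(x,y,g_i)$ with $\vec w\in\mathbb R^K$. For $\beta\in(0,1]$, an inference algorithm is a \emph{$\beta$-approximation} if, whenever $h\ge0$, its output $M_{\vec w}(x)\in\cY_x$ satisfies
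\begin{equation}\label{eq:inference}
\beta\cdot h(x,M_{\vec w}(x))\le\min_{y\in\cY_x}h(x,y).
\end{equation}
Under a query distribution $\cD_{\cX}$, the optimization effect of a model $M$ is
\[
\cL(M,\cD_{\cX})\coloneqq\E_{x\sim\cD_{\cX}}\Big[\frac{F(x,y_x)}{F(x,M(x))}\Big].
\]
\end{definition}

The bounds involve the R\'enyi divergence of order $\infty$ and the relative range of the costs:
\[
D_\infty\coloneqq\ln\sup_{g:P(g)>0}\frac{P(g)}{Q(g)},
\qquad
R\coloneqq\max_{(x,y)}\ \sup_{g:P(g)>0}\frac{f(x,y,g)}{F(x,y)}.
\]
For finite $D_\infty$, Theorem 2 of \cite{tzs} asserts that there is a threshold
\begin{equation}\label{eq:threshold}
C=O\Big(\frac{\ln|\cX|+\ln|\cY|}{\epsilon^2}\cdot\ln\frac1\delta\cdot e^{D_\infty}\Big)
\end{equation}
such that, for each $K\ge C$, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\sup_{\vec w\in\mathbb R^K}\cL(M_{\vec w},\cD_{\cX})\ge\beta\cdot\frac{1-\epsilon}{1+\epsilon}.
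\end{equation}

\begin{remark}[\textbf{Reading the Statement}]\label{rem:reading}
Three points need care.
\textbf{a)} Since $\cL\le1$, Eq.~\eqref{eq:goal} calls for the convention $\beta\le1$, so a factor-two algorithm has $\beta=1/2$. The appendix of \cite{tzs} uses the reciprocal.
\textbf{b)} That appendix prints $Q/P$ when defining $D_\infty$, but the weights in its proof of Theorem 2 are proportional to $P/Q$. We use $P/Q$.
\textbf{c)} The $O(\cdot)$ hides a factor that depends on the objective. In \cite[Lemma 2]{tzs} it is essentially $\max F/\min F$. The Chernoff step there needs a bound on the summands, so the numerator should be $\sup f$. Note that $R\le\sup f/\min F$.
Example \ref{ex:range} shows that the statement is false without either of the last two corrections.
\end{remark}

\section{A Warm-up Argument: Spanning}
We begin with the limit $K\to\infty$. There are finitely many pairs, so the functions $f(\cdot,\cdot,g)$ lie in a finite-dimensional space. It is enough to wait until a basis has been sampled.

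\begin{theorem}\label{thm:span}
We have $\lim_{K\to\infty}\Pr[F\in H_K]=1$. Moreover, there is a $p>0$, depending only on $f$ and $P$, such that for each $\delta\in(0,1)$ we have $\Pr[F\in H_K]\ge1-\delta$ whenever
\[
K\ge\frac{e^{D_\infty}}{p}\cdot\ln\frac{|\cX||\cY|}{\delta}.
\]
\end{theorem}

If $F\in H_K$, the distance from $F$ to $H_K$ is zero in every norm. Thus Theorem 1 of \cite{tzs} follows for all $\epsilon\ge0$, without the expectation estimate and the bounded-differences step used there. For a related but harder result on exact representation with convex weights, see Hayakawa \cite[Theorem 3.2]{hayakawa}.

Taking $h=F$ in Eq.~\eqref{eq:inference} gives $\cL\ge\beta$. Theorem \ref{thm:span} therefore already yields Eqs.~\eqref{eq:threshold} and \eqref{eq:goal} if the hidden constant may depend on $f$ and $P$ in any way. However, $1/p$ can be enormous even when $R$ is small, so the quantitative statement needs another argument.

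\section{A Pairwise Perspective}
We now obtain the main theorem with a constant that depends on $R$ alone.

\subsection{Overall Framework}
Call a pair $(x,y)$ \emph{poor} if
\[
\frac{F(x,y_x)}{F(x,y)}<\beta\cdot\frac{1-\epsilon}{1+\epsilon}.
\]
The algorithm can return $y$ only if $h(x,y_x)-\beta h(x,y)\ge0$. Under the importance weights, a suitable positive multiple of this difference is a sum $S$ of iid terms in $[-1,1]$, and their mean is negative when the pair is poor. The event $S\ge0$ has probability at most $\E[(1+\epsilon)^S]$. This expectation factors over the samples, and convexity bounds each factor in terms of two known means.

\subsection{Realizability}
\begin{theorem}\label{thm:main}
Let the inference algorithm be a $\beta$-approximation, let $\epsilon,\delta\in(0,1)$, and take $w_i=P(g_i)/Q(g_i)$. If
\begin{equation}\label{eq:K}
K\ge\frac{2R\,e^{D_\infty}}{\epsilon^2}\cdot\ln\frac{|\cX||\cY|}{\delta},
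\end{equation}
then, with probability at least $1-\delta$, none of the pairs $(x,M_{\vec w}(x))$ is poor. On this event, Eq.~\eqref{eq:goal} holds for every $\cD_{\cX}$.
\end{theorem}

The threshold in Eq.~\eqref{eq:K} has the form of Eq.~\eqref{eq:threshold}, because $\ln(N/\delta)\le3\ln N\cdot\ln(1/\delta)$ for $N\ge2$ and $\delta\le1/2$. For every $\delta\in(0,1)$, it is also no larger than the explicit threshold of \cite[Lemma 2]{tzs}, corrected as in Remark \ref{rem:reading}. The cases $\epsilon\ge1$ and $\delta\ge1$ are trivial. The cases $\epsilon=0$ and $R=\infty$, which the original proof does not reach, are covered by Theorem \ref{thm:span} with the constant $1/p$.

\begin{remark}[\textbf{Comparison with the Original Proof}]
We keep the importance weights and the union bound of \cite{tzs}. The upper tail bound, the lower tail bound, the approximation lemma, and the transfer to decisions are all replaced by Eq.~\eqref{eq:chain} below. A Chernoff bound compares a sum with a multiple of its mean, so its proof must go on to estimate a quantity such as $e^\epsilon/(1+\epsilon)^{1+\epsilon}$. Our sum is compared with zero, and no such quantity arises.
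\end{remark}

\begin{example}\label{ex:range}
Consider a shortest path task with one query and two edge-disjoint feasible paths $y_1$ and $y_2$. In the graph $g$, both have length $1$. In the graph $g'$, their lengths are $1+1/q$ and $1$, respectively. Let $P(g')=q$ and $P(g)=1-q$, where $0<q<1$. The expected lengths are $2$ and $1$, and $R=(1+1/q)/2\le1/q$. Use an exact algorithm that breaks ties in favor of $y_1$. If every sample equals $g$, the paths tie under every $\vec w$. Then $\sup_{\vec w}\cL=1/2$, which violates Eq.~\eqref{eq:goal} for $\beta=1$ and $\epsilon=1/4$.

When $Q=P$, this happens with probability at least $1-Kq$. Hence $\delta=1/2$ requires $K\ge1/(2q)\ge R/2$, although $D_\infty=0$ and $\max F/\min F=2$ for all $q$. The linear dependence on $R$ is therefore necessary. When $q=1/2$ and $Q(g)=1$, the violation occurs for every $K$, although $\max Q/P=2$. The reversed divergence therefore cannot be used.
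\end{example}

\subsection{Removing the Number of Queries}
Theorem \ref{thm:main} protects every query, whereas $\cL$ is only an average. Replacing the union bound over queries by Jensen's inequality, as is customary in PAC-Bayesian analysis \cite{catoni}, gives the same guarantee on $\cL$ at a smaller dimension.

\begin{theorem}\label{thm:free}
Fix $\cD_{\cX}$, and let the algorithm, $\epsilon$, $\delta$, and $\vec w$ be as in Theorem \ref{thm:main}. If
\[
K\ge\frac{2R\,e^{D_\infty}}{\epsilon^2}\cdot\ln\frac{|\cY|}{\delta},
\]
then $\cL(M_{\vec w},\cD_{\cX})\ge\beta\cdot\frac{1-\epsilon}{1+\epsilon}$ with probability at least $1-\delta$.
\end{theorem}

Bounds free of $|\cX|$ were given for maximization tasks in \cite[Theorem 2]{usco} and \cite[Theorem 2]{inverse}. They exempt a set of queries of probability $\delta_2$, and take $K$ of order $\Delta^2\epsilon^{-2}\delta_2^{-2}\ln(|\cY|/\delta)$, where $\Delta=e^{D_\infty}\sup f/\inf f$. The bound in Theorem \ref{thm:free} has no factor $\delta_2^{-2}$ and is linear in $Re^{D_\infty}\le\Delta$.

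\begin{remark}[\textbf{Uniform Approximation Needs $\ln|\cX|$}]
Let $P=Q$ be uniform on $2K$ graphs, and index the queries by the subsets of $\cG$. Set $f(x,y,g)=1$ if $g\in x$, and $f(x,y,g)=3$ otherwise. Then $R\le3$, $D_\infty=0$, and $K=\ln|\cX|/\ln4$. The queries $\cG$ and $\{g_1,\dots,g_K\}$ have equal scores under every $\vec w$, while their expected costs are $1$ and at least $2$. Thus no score is within a factor $1\pm1/4$ of $F$ everywhere. The approximation lemma of \cite{tzs} can therefore fail at the dimension given by Theorem \ref{thm:free}.
\end{remark}

\section{Future Directions}
Like the theorems of \cite{tzs}, these results show that good weights exist, and the weights depend on the unknown $P$. They do not show that large-margin training on the source task finds such weights. Since the training constraints also compare two decisions at a time, a pairwise argument may help to determine when it does.

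\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:span}}
The functions $f(\cdot,\cdot,g)$ with $P(g)>0$ span a space of dimension $d\le|\cX||\cY|$. This space is closed, so it contains $F=\sum_gP(g)f(\cdot,\cdot,g)$. Choose graphs $\bar g_1,\dots,\bar g_d$ in the support of $P$ whose functions form a basis, and let $p=\min_jP(\bar g_j)$. If all of them are sampled, then $F\in H_K$. Hence
\[
\Pr[F\notin H_K]\le\sum_{j=1}^d\big(1-Q(\bar g_j)\big)^K.
\]
The right side tends to zero because each $Q(\bar g_j)$ is positive. If $D_\infty$ is finite, then $Q(\bar g_j)\ge pe^{-D_\infty}$, so the right side is at most $|\cX||\cY|\exp(-Kpe^{-D_\infty})$. This is at most $\delta$ for the stated $K$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Write $B=Re^{D_\infty}$ and $r(x,y)=F(x,y_x)/(\beta F(x,y))$. Fix a pair with $r=r(x,y)\le1$, and set
\[
a_i=r\cdot\frac{w_if(x,y_x,g_i)}{B\,F(x,y_x)},
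\qquad
b_i=\frac{w_if(x,y,g_i)}{B\,F(x,y)}.
\]
The vectors $(a_i,b_i)$ are iid and lie in $[0,1]^2$ by the choice of $B$. Since $w_i=P(g_i)/Q(g_i)$, their mean is $(r/B,1/B)$. If $M_{\vec w}(x)=y$, then Eq.~\eqref{eq:inference} gives $\beta h(x,y)\le h(x,y_x)$, that is, $\sum_ib_i\le\sum_ia_i$.

By convexity, $t^z\le1+(t-1)z$ for $t>0$ and $z\in[0,1]$. Taking $t=(1+\epsilon)^{\pm1}$, we obtain
\begin{align}
\Pr[M_{\vec w}(x)=y]
&\le\E\prod_{i=1}^K(1+\epsilon)^{a_i-b_i}
\le\Big(\E\Big[(1+\epsilon a_1)\Big(1-\frac{\epsilon b_1}{1+\epsilon}\Big)\Big]\Big)^K\nonumber\\
&\le\exp\Big(-\frac{K\epsilon}{B}\Big(\frac1{1+\epsilon}-r\Big)\Big),\label{eq:chain}
\end{align}
where the last step drops the nonpositive term in $a_1b_1$ and uses $1+z\le e^z$.

A poor pair has $r<\frac{1-\epsilon}{1+\epsilon}$, so this bound is at most $\exp(-K\epsilon^2/(2B))\le\delta/(|\cX||\cY|)$. Summing over the poor pairs proves the theorem. \qed

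\subsection{Proof of Theorem \ref{thm:free}}
With $B$ and $r$ as above, let $s(x,y)=\frac{K\epsilon}{B}\big(\frac1{1+\epsilon}-r(x,y)\big)$. Every pair satisfies $\Pr[M_{\vec w}(x)=y]\le e^{-s(x,y)}$. For $r\le1$ this is Eq.~\eqref{eq:chain}, which holds for any $K$, and for $r>1$ the right side exceeds $1$. Summing over $y$ gives $\E\,e^{s(x,M_{\vec w}(x))}\le|\cY|$ for each $x$.

Write $\cL=\cL(M_{\vec w},\cD_{\cX})$, so that $\cL/\beta=\E_{x\sim\cD_{\cX}}[r(x,M_{\vec w}(x))]$. By Jensen's inequality over $x$,
\[
\E\exp\Big(\frac{K\epsilon}{B}\Big(\frac1{1+\epsilon}-\frac{\cL}{\beta}\Big)\Big)
\le\E_{x\sim\cD_{\cX}}\E\,e^{s(x,M_{\vec w}(x))}\le|\cY|.
\]
Markov's inequality now shows that, with probability at least $1-\delta$,
\[
\frac1{1+\epsilon}-\frac{\cL}{\beta}\le\frac{B}{K\epsilon}\ln\frac{|\cY|}{\delta}\le\frac\epsilon2\le\frac{\epsilon}{1+\epsilon}.
\]
Rearranging gives $\cL\ge\beta\cdot\frac{1-\epsilon}{1+\epsilon}$. \qed

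\end{document}
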